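# Parametric LTL with Negative Costs: Upper Bounds on One Net Cost Are No Harder than LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric LTL with costs bounds the scope of temporal operators by accumulated cost. Zimmermann proved that, for nonnegative costs, model checking is PSPACE-complete and solving games is 2EXPTIME-complete. We extend both results to integer costs.

One cost function is measured by its net cost and may be used with the operators that become easier to satisfy as their parameter grows, such as the parameterized eventually. Any number of further cost functions are measured by their peak cost, the largest net cost of an infix, and may be used with all parameterized operators. The two measures agree on nonnegative costs, so the earlier results are a special case.

Winning strategies may now need infinite memory, but one counter suffices. For games, neither restriction on net costs can be dropped: a second net cost, or a parameterized always operator on the net cost, makes the problem undecidable.

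## 1 Introduction

The LTL formula $\mathbf G(q\to\mathbf Fp)$ asks for a response to every request, but puts no limit on the wait. Parametric LTL, due to Alur et al. [1], adds operators such as $\mathbf F_{\le x}$ and asks whether some value of $x$ makes the specification true. Kupferman et al. [12] introduced the alternating-color technique, which reduces such questions to questions about LTL. It gives polynomial space for model checking and doubly-exponential time for realizability and games [12, 21].

Zimmermann [22] replaced elapsed time by accumulated cost. He showed that the resulting logic cPLTL keeps these complexities, even with several cost functions. His costs are natural numbers, and he closes by suggesting weights from other semirings. The integers are the obvious next case, since they model resources that are both spent and regained. Over the integers, $\mathbf G(q\to\mathbf F_{\le x}p)$ demands that every request is answered at a moment when the net spending since the request is at most $x$.

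Earlier work on integer weights either restricts how they enter the specification or meets undecidability. Bohy et al. [3] conjoin an LTL formula with global energy or mean-payoff conditions. Schewe et al. [18] study one fixed condition, parity with weights, and measure an infix by its amplitude instead of its sum. Logics that combine LTL freely with constraints on accumulated weights have undecidable model checking problems [2, 5]. Kuperberg [11] decides boundedness for a cost version of LTL in polynomial space, but there the costs count events and so are nonnegative.

The alternating-color technique relies on the fact that an expensive infix remains expensive when it is extended. This fails for integer sums, because a long descent cancels any earlier rise. The technique also yields finite-state strategies, and these no longer suffice (Example 2).

We study a logic zPLTL over vectors of integer costs. One coordinate is measured by net cost and admits $\mathbf U_{\le x}$ and $\mathbf R_{>x}$, and hence $\mathbf F_{\le x}$ and $\mathbf G_{>x}$. The other coordinates are measured by peak cost and admit all parameterized operators. The logic contains cPLTL with any number of cost functions. It also contains the fragment $\mathrm{cPLTL}_{\mathbf F}$ of [22], with its semantics unchanged, over one integer cost function. Our results are as follows.

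First, we extend the alternating-color technique by a second kind of mark, the *waiver*, which cancels earlier costs. In games, waivers are placed by the opponent.

Second, zPLTL model checking is PSPACE-complete. The pumpable paths of [12, 22] are replaced by nested pumps that leave the costs of the enclosing pumps unchanged.

Third, solving zPLTL games is 2EXPTIME-complete, and a winning strategy with one counter can be computed within this bound.

Fourth, games become undecidable if $\mathbf G_{\le y}$ is allowed on the net cost, or if two coordinates are measured by net cost.

Section 2 defines the logic and Section 3 presents the marking technique. Sections 4 and 5 treat model checking and games. Section 6 contains the undecidability results.

## 2 Parametric LTL with Integer Costs

Let $P$ be a set of atomic propositions and let $D=\{0,\dots,d\}$ with $d\ge0$. A *cost-trace* is a sequence $w=w_0c_0w_1c_1\cdots$ with $w_n\subseteq P$ and $c_n\in\mathbb Z^D$. *Step* $n$ leads from position $n$ to position $n+1$ and has cost $c_n$. The interval $[m,n]$ contains the positions $m,\dots,n$ and the steps $m,\dots,n-1$.

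The *level* in coordinate $i$ is $h_i(n)=\sum_{j<n}(c_j)_i$. The *net cost* and the *peak cost* of an interval are

$$\mathrm{net}_i[m,n]=h_i(n)-h_i(m),\qquad \mathrm{pk}_i[m,n]=\max_{m\le m'\le n'\le n}\mathrm{net}_i[m',n'].$$

Peak cost is monotone under inclusion and satisfies $\mathrm{pk}_i[l,n]\le \mathrm{pk}_i[l,m]+\mathrm{pk}_i[m,n]$. It is the battery capacity needed to get through the interval. We put $\mathrm{cst}_0=\mathrm{net}_0$, and $\mathrm{cst}_i=\mathrm{pk}_i$ for $i\ge1$.

The formulas of zPLTL are given by

$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi\mid\varphi\,\mathbf U^i_{\le x}\,\varphi\mid\varphi\,\mathbf R^i_{>x}\,\varphi\mid\varphi\,\mathbf R^j_{\le y}\,\varphi\mid\varphi\,\mathbf U^j_{>y}\,\varphi,$$

where $i\in D$ and $j\in D\setminus\{0\}$. The variables $x$ and $y$ come from two disjoint sets, which is the usual well-formedness condition [1, 22]. The size $|\varphi|$ is the number of distinct subformulas.

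A valuation $\alpha$ maps variables to natural numbers. The LTL operators have their usual meaning. For ${\sim}\in\{\le,>\}$ and a variable $z$:

- $(w,m,\alpha)\models\varphi\,\mathbf U^i_{\sim z}\,\psi$ if there is an $n\ge m$ with $\mathrm{cst}_i[m,n]\sim\alpha(z)$ such that $\psi$ holds at $n$ and $\varphi$ holds at $m,\dots,n-1$.
- $(w,m,\alpha)\models\varphi\,\mathbf R^i_{\sim z}\,\psi$ if, for every $n\ge m$ with $\mathrm{cst}_i[m,n]\sim\alpha(z)$, $\psi$ holds at $n$ or $\varphi$ holds at one of $m,\dots,n-1$.

We write $(w,\alpha)\models\varphi$ for satisfaction at position $0$. We abbreviate $\mathbf F^i_{\sim z}\psi=\mathtt{tt}\,\mathbf U^i_{\sim z}\,\psi$ and $\mathbf G^i_{\sim z}\psi=\mathtt{ff}\,\mathbf R^i_{\sim z}\,\psi$.

In all decision problems, $d$ is part of the input and costs are written in binary. The number $W\ge1$ always bounds their absolute values.

**Example 1.** For nonnegative costs, $\mathrm{pk}_i=\mathrm{net}_i$. So the coordinates $1,\dots,d$ give exactly the semantics of cPLTL with $d$ cost functions. For integer costs, $\mathbf G^0_{>x}\mathtt{ff}$ is the energy condition with initial credit $x$.

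**Example 2.** Consider a game with three vertices (games are defined in Section 5).

- Player 1 starts at a vertex labeled $a$ with a self-loop of cost $1$.
- He may move at cost $0$ to an unlabeled vertex of Player 0 with a self-loop of cost $-1$.
- She may move at cost $0$ to a sink labeled $p$ with a self-loop of cost $0$.

Player 0 wins $\mathbf Ga\vee\mathbf F^0_{\le x}p$ with $x=0$ by looping as often as Player 1 did. A finite-state strategy loops either forever or a bounded number of times, so it loses for every value of $x$.

Let $\alpha_k$ map every $x$-variable to $k$ and every $y$-variable to $0$. We also need a more abstract semantics. Let $\mathcal C=(\mathcal C_i)_{i\in D}$ be a family of sets of intervals. We write $w\models_{\mathcal C}\varphi$ if $\varphi$ holds when all $y$-variables are $0$, the test $\mathrm{cst}_i[m,n]\le\alpha(x)$ is read as $[m,n]\in\mathcal C_i$, and the test $\mathrm{cst}_i[m,n]>\alpha(x)$ is read as $[m,n]\notin\mathcal C_i$.

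**Lemma 1.**

1. If $w\models_{\mathcal C}\varphi$ and $\mathcal C_i\subseteq\mathcal C'_i$ for all $i$, then $w\models_{\mathcal C'}\varphi$.
2. If $(w,\alpha)\models\varphi$ and $k\ge\alpha(x)$ for all $x$-variables of $\varphi$, then $(w,\alpha_k)\models\varphi$.

*Proof.* Use induction on $\varphi$, for all positions at once. Both changes only add witnesses to until operators and remove obligations from release operators. ∎

Thus it suffices to consider the valuations $\alpha_k$.

## 3 The Tick-and-Waiver Technique

A *marking* of $w$ assigns to each step a set of marks. The marks are the *ticks* $t_i$, for $i\in D$, and the *waiver* $\mathit{wv}$. Ticks play the role of the color changes in [12, 22]. We view a marked trace as a word whose $n$-th letter consists of $w_n$, the marks of step $n$, and a fresh proposition $\kappa_j$ for every $j\ge1$ with $(c_n)_j>0$.

For $i\ge1$, an interval is *$i$-expensive* if it contains two steps marked $t_i$. It is *$0$-expensive* if it contains two steps marked $t_0$ and has no waiver at or after its last such step. An interval that is not $i$-expensive is *$i$-cheap*.

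**Lemma 2.** From $\varphi$ one can construct in polynomial time an LTL formula $\mathrm{rel}(\varphi)$ of size $O(|\varphi|)$ with the following property. A marking of $w$ satisfies $\mathrm{rel}(\varphi)$ if and only if $w\models_{\mathcal C}\varphi$, where $\mathcal C_i$ is the set of $i$-cheap intervals.

*Proof.* Put $\mathit{wv}_0=\mathit{wv}$, and $\mathit{wv}_i=\mathtt{ff}$ for $i\ge1$. With $\chi=(\varphi\wedge\neg t_i)\,\mathbf U\,\psi$, define

$$\begin{aligned}
\mathrm{Chp}_i(\varphi,\psi)&=\chi\ \vee\ \big((\varphi\wedge\neg t_i)\,\mathbf U\,(\varphi\wedge\mathbf X\chi)\big)\ \vee\ \big(\varphi\,\mathbf U\,(\varphi\wedge \mathit{wv}_i\wedge\mathbf X\chi)\big),\\
\mathrm{Exp}_i(\varphi,\psi)&=\varphi\,\mathbf U\,\Big(\varphi\wedge t_i\wedge\mathbf X\big(\varphi\,\mathbf U\,(\varphi\wedge t_i\wedge\neg \mathit{wv}_i\wedge\mathbf X((\varphi\wedge\neg \mathit{wv}_i)\,\mathbf U\,\psi))\big)\Big).
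\end{aligned}$$

These say that $\varphi\,\mathbf U\,\psi$ is witnessed by an $i$-cheap and by an $i$-expensive interval, respectively. Working bottom-up, replace

- $\varphi\,\mathbf U^i_{\le x}\,\psi$ by $\mathrm{Chp}_i(\varphi,\psi)$,
- $\varphi\,\mathbf R^i_{>x}\,\psi$ by $\neg\mathrm{Exp}_i(\neg\varphi,\neg\psi)$,
- $\varphi\,\mathbf R^j_{\le y}\,\psi$ by $(\varphi\vee\kappa_j)\,\mathbf R\,\psi$, and
- $\varphi\,\mathbf U^j_{>y}\,\psi$ by $\varphi\,\mathbf U\,(\varphi\wedge\kappa_j\wedge\mathbf X(\varphi\,\mathbf U\,\psi))$.

The last two rules are correct because an interval has positive peak cost exactly when one of its steps has positive cost. Each replacement adds a constant number of subformulas. ∎

Step $n$ is a *record low* if $h_0(n+1)<h_0(m)$ for all $m\le n$.

**Lemma 3.** Fix a marking of $w$.

1. Suppose that the waivers are exactly the record lows and that, for every $i$, every interval without $t_i$ has $\mathrm{net}_i\le K$. If the marking satisfies $\mathrm{rel}(\varphi)$, then $(w,\alpha_{2K+W})\models\varphi$.
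2. Suppose that, for every $i$, every $i$-expensive interval has $\mathrm{cst}_i>k$. If the marking violates $\mathrm{rel}(\varphi)$, then $(w,\alpha_k)\not\models\varphi$.

*Proof.* (1) An interval with at most one $t_i$ has $\mathrm{net}_i\le2K+W$, and so do its subintervals. Any other cheap interval $[m,n]$ is $0$-cheap and has a waiver at a step $j$ with no later $t_0$ in the interval. Then $h_0(j+1)<h_0(m)$ and $\mathrm{net}_0[j+1,n]\le K$. So every $i$-cheap interval has $\mathrm{cst}_i\le2K+W$. Apply Lemmas 2 and 1.1.

(2) Every interval with $\mathrm{cst}_i\le k$ is $i$-cheap. Apply the same two lemmas. ∎

We use one standard way of placing ticks. For $\theta\ge1$, *$\theta$-ticking* in coordinate $i$ keeps a counter with $z_i(0)=0$.

- If $z_i(n)\ge\theta$, then step $n$ is marked $t_i$ and $z_i(n+1)=0$.
- Otherwise step $n$ is not marked $t_i$, and $z_i(n+1)=\max(0,z_i(n)+(c_n)_i)$.

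Thus $z_i(n)$ is the largest net cost of a $t_i$-free interval ending at $n$, and $z_i(n)<\theta+W$. Every maximal $t_i$-free interval that is followed by a tick $t_i$ has $\mathrm{pk}_i\ge\theta$.

## 4 Model Checking

A transition system $\mathcal S$ is a finite directed graph with an initial state, state labels in $2^P$, and edge costs in $\mathbb Z^D$. Every state has a successor. The model checking problem asks whether there is an $\alpha$ such that the cost-trace of every initial path satisfies $\varphi$ with respect to $\alpha$.

**Theorem 1.** The zPLTL model checking problem is PSPACE-complete.

Let $\mathfrak A$ be a nondeterministic Büchi automaton for $\neg\mathrm{rel}(\varphi)$ with $2^{O(|\varphi|)}$ states that can be generated on the fly [20]. Let $\mathcal G$ be the product of $\mathcal S$ and $\mathfrak A$. An edge of $\mathcal G$ consists of an edge of $\mathcal S$, a set of marks, and a transition of $\mathfrak A$ on the resulting letter. It inherits the cost of the edge of $\mathcal S$.

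Let $N$ be the number of vertices of $\mathcal G$ and $v_I$ its initial vertex. A path is *fair* if it starts in $v_I$ and visits accepting vertices infinitely often. The fair paths project to exactly those marked traces of $\mathcal S$ that violate $\mathrm{rel}(\varphi)$.

As in [12, 22], we look for a fair path that can be pumped between any two ticks. The new difficulty is that pumping one coordinate may lower another. We therefore nest pumps, much as iterations are nested for automata with bounds [4, 11], and require an inner pump to have cost zero in the coordinates of the outer ones.

A *configuration* is a pair $(v,b)$ of a vertex and a set $b\subseteq D$ of *flags*. Flag $i$ records that coordinate $i$ may tick. For $J\subseteq D$ we define the *$J$-moves* by downward induction on $J$.

- *Edge.* Let an edge from $v$ to $v'$ tick exactly the coordinates in $T$, where $T\subseteq b\setminus J$. Then $(v,b)\to(v',b\setminus T)$ is a $J$-move with the cost of that edge.
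- *Drop.* For $b'\subseteq b$, the move $(v,b)\to(v,b')$ is a $J$-move of cost zero.
- *$i$-pump*, for $i\notin J$. Suppose that some closed walk of $(J\cup\{i\})$-moves at $(v,b)$ has positive cost in coordinate $i$ and cost zero in all coordinates of $J$. Then $(v,b)\to(v,b\cup\{i\})$ is a $J$-move of cost zero.

A *witness* consists of a *stem* and a *loop*. The stem is a walk of $\emptyset$-moves from $(v_I,D)$ to some $(v,b)$ with $v$ accepting. The loop is a closed walk at $(v,b)$ that contains an edge move and has one of two types:

- **(a)** it consists of $\emptyset$-moves and contains a $0$-pump or an edge with a waiver;
- **(b)** it consists of $\{0\}$-moves and has cost zero in coordinate $0$.

**Lemma 4.** If there is a witness, then for every $k$ some path of $\mathcal S$ violates $\varphi$ with respect to $\alpha_k$.

*Proof.* Take the stem followed by infinitely many copies of the loop. *Unfold* every pump recursively: replace it by at least $k+1$ copies of its closed walk, followed by the raising of its flag. The recursion ends because $J$ grows. The edges of the result form a fair path of $\mathcal G$.

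Consider an $i$-pump that is a $J$-move. By downward induction on $J$, its unfolding has no tick in $J\cup\{i\}$, has net cost zero in the coordinates of $J$, and has $\mathrm{net}_i>k$. This holds however the numbers of copies are chosen.

A tick $t_i$ requires flag $i$ and lowers it. Only the end of an unfolded $i$-pump raises the flag again, and such an unfolding contains no $t_i$. Hence:

$(*)$ Between any two ticks $t_i$ lies the complete unfolding of an $i$-pump.

So for $i\ge1$ every $i$-expensive interval has $\mathrm{pk}_i>k$.

Now use $k+1$ copies for all pumps with $i\ge1$. No $0$-pump is nested in another. The path therefore has the form

$$X_0\,C_1^{r_1}\,X_1\,C_2^{r_2}\,X_2\cdots,$$

where $C_a$ is the unfolded closed walk of the $a$-th occurrence of a $0$-pump, and $\mathrm{net}_0(C_a)>0$. We choose $r_1,r_2,\ldots\ge k+1$ in this order. Let $H_a$ be the largest value of $h_0$ up to the start of $C_a^{r_a}$.

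Suppose that $C_{a+1}$ exists. The lowest level on $X_aC_{a+1}^{r_{a+1}}$ is attained on $X_aC_{a+1}$, so it does not depend on $r_{a+1}$. Choose $r_a$ so that this level exceeds $H_a+k$.

Suppose that $C_a$ is the last one. Then $X_a$ is infinite, the path has finitely many $t_0$ by $(*)$, and the loop contains no $0$-pump. There are two possibilities.

- The loop contains a waiver. Then some waiver comes after all ticks $t_0$, and no $0$-expensive interval extends beyond it.
- The loop has type (b). Then $h_0$ is eventually periodic.

In both cases $h_0$ is bounded below on those positions of $X_a$ at which a $0$-expensive interval can end. Choose $r_a$ so that all these levels exceed $H_a+k$.

By $(*)$, a $0$-expensive interval $[m,n]$ contains some $C_a^{r_a}$ completely. For the last such $a$ we have $h_0(m)\le H_a$ and $h_0(n)>H_a+k$. The claim follows from Lemma 3.2. ∎

For the converse we turn finite paths of $\mathcal G$ into walks of moves. Define constants by $\rho_0=1$, $\Theta_{d+1}=1$ and, for $0\le\ell\le d$,

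$$\theta_\ell=N\,2^{d+1}\rho_\ell^{\,d+1}\,W,\qquad\rho_{\ell+1}=\theta_\ell+W,\qquad\Theta_\ell=2\Theta_{\ell+1}+\theta_\ell+2W.$$

The $\rho_\ell$ increase and the $\Theta_\ell$ decrease with $\ell$. These constants occur only in the proof, not in the algorithm.

Deleting the $t_j$-edges from a finite path $\pi$ splits it into *$j$-pieces*, possibly of length zero. A $j$-piece is *$\ell$-rich* if it has $\mathrm{pk}_j\ge\Theta_\ell$. The path $\pi$ is *$\ell$-compatible* with $(b,b')$ if the following holds for every $j\in D$.

- If $\pi$ has no $t_j$, then $j\in b'$ implies $j\in b$.
- If $\pi$ has a $t_j$, then all $j$-pieces are $\ell$-rich, except possibly the first one if $j\in b$ and the last one if $j\notin b'$.

**Lemma 5.** Let $J\subseteq D$ and $\ell=|J|$. Let $\pi$ be a path from $v$ to $v'$ that is $\ell$-compatible with $(b,b')$. Suppose that, for each $j\in J$, the path has no $t_j$ and $h_j$ takes at most $\rho_\ell$ values on it. Then some walk of $J$-moves from $(v,b)$ to $(v',b')$ has exactly the edges of $\pi$ as its sequence of edge moves.

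If moreover $0\notin J$, and $\pi$ has either two ticks $t_0$, or no $t_0$ and $\mathrm{pk}_0\ge\theta_\ell$, then the walk can be chosen to contain a $0$-pump.

*Proof.* We use downward induction on $J$. For $J=D$ there are no ticks, so we follow $\pi$ and drop flags at the end. Now let $J\ne D$.

*Windows.* A *$j$-window* is an inclusion-minimal subpath with $\mathrm{net}_j\ge\theta_\ell$. By minimality, its prefixes have net cost in $[0,\theta_\ell+W-1]$. So $h_j$ takes at most $\rho_{\ell+1}$ values on it.

For every $j$ that ticks in $\pi$, select one $j$-window in each $\ell$-rich $j$-piece. Choose it so that the parts of the piece before and after it both have $\mathrm{pk}_j\ge\Theta_{\ell+1}$. This is possible because a subpath of net cost at least $\Theta_\ell$ can be cut into three consecutive parts of net cost at least $\Theta_{\ell+1}$, $\theta_\ell$ and $\Theta_{\ell+1}$. In addition, if $0\notin J$ and $\pi$ has no $t_0$ and $\mathrm{pk}_0\ge\theta_\ell$, select an arbitrary $0$-window.

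The *type* of a position $m$ is the set of those $j$ that tick in $\pi$ and satisfy one of two conditions:

- $m$ lies in the first $j$-piece and $j\in b$;
- $m$ lies strictly after the end of the selected window of its $j$-piece.

A selected $i$-window contains at least $\theta_\ell/W+1$ positions with strictly increasing values of $h_i$. Two of them, $s<t$, agree in their vertex, their type, and their levels in $J$. Fix such a pair for every selected window.

*The walk.* Follow $\pi$. For every selected $i$-window, raise flag $i$ at its position $t$. Several raises at the same position are made in any order. At the end, drop to $b'$.

Each $t_j$-edge follows a piece that is either rich, or first with $j\in b$. So flag $j$ is up when it is needed. Compatibility also ensures that the flags in $b'$ are up at the end.

*Every raise is a pump.* Consider the raise of $i$ belonging to the pair $s<t$, and let $f$ be the set of flags just before it. Let $\gamma$ be the part of $\pi$ from $s$ to $t$. It is a cycle without ticks in $J\cup\{i\}$. Its net cost is positive in $i$ and zero in $J$, and each level in $J\cup\{i\}$ takes at most $\rho_{\ell+1}$ values on it. By the induction hypothesis, it suffices to show that $\gamma$ is $(\ell+1)$-compatible with $(f,f)$.

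Let $j$ tick in $\gamma$. The $j$-pieces of $\gamma$ other than the first and last are $\ell$-rich pieces of $\pi$, hence $(\ell+1)$-rich.

- Suppose that $j\in f$. Then flag $j$ was raised after the last $t_j$ of $\gamma$, inside a selected $j$-window. The last $j$-piece of $\gamma$ contains the part before this window, so it is $(\ell+1)$-rich.
- Suppose that $j\notin f$. Then $j$ is not in the type of $t$, and hence not in the type of $s$. The $j$-piece of $\pi$ containing $s$ is followed by a tick and is not a first piece with $j\in b$. So it has a selected window, and $s$ is not after the end of that window. The first $j$-piece of $\gamma$ contains the part after the window, so it is $(\ell+1)$-rich.

This proves compatibility. Under the additional assumption of the lemma a $0$-window was selected, so the walk contains a $0$-pump. ∎

**Lemma 6.** If $\mathcal S$ satisfies $\varphi$ with respect to no valuation, then there is a witness.

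*Proof.* Let $K=2\Theta_0+W$ and take a path that violates $\varphi$ with respect to $\alpha_{2K+W}$. Mark it by $2\Theta_0$-ticking in every coordinate, with waivers at the record lows. By Lemma 3.1 the marking violates $\mathrm{rel}(\varphi)$, so it comes from a fair path $\pi$ of $\mathcal G$.

Let $b(m)$ be the set of those $j$ for which the longest $t_j$-free interval ending at $m$ has $\mathrm{pk}_j\ge\Theta_0$. If $j\notin b(m)$, then by subadditivity the interval from $m$ to the next $t_j$, if there is one, has $\mathrm{pk}_j\ge\Theta_0$.

Choose an accepting vertex $v$ and a set $b$ such that infinitely many positions $m$ have vertex $v$ and $b(m)=b$. Call these positions *anchors*. The prefix up to an anchor is $0$-compatible with $(D,b)$, so Lemma 5 with $J=\emptyset$ yields a stem. The path between two anchors is $\ell$-compatible with $(b,b)$ for every $\ell$. We obtain the loop from Lemma 5 in one of three ways.

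1. There are infinitely many $t_0$ or infinitely many waivers. Choose two anchors that enclose two ticks $t_0$ or a waiver, and take $J=\emptyset$. The loop has type (a).
2. Case 1 fails, but intervals with $\mathrm{net}_0\ge\theta_0$ start arbitrarily late. Choose two anchors after all ticks $t_0$ that enclose such an interval, and take $J=\emptyset$. The loop has type (a).
3. Both cases fail. There are finitely many record lows, so $h_0$ is bounded below. Take a suffix that contains no $t_0$ and no interval with $\mathrm{net}_0\ge\theta_0$. Once $h_0$ has attained its minimum on this suffix, it takes at most $\theta_0\le\rho_1$ values. Choose two later anchors with the same value of $h_0$, and take $J=\{0\}$. The loop has type (b). ∎

The last ingredient is a standard bound on the length of closed walks.

**Lemma 7.** Let a graph with $n$ vertices have edge weights in $\{-W,\dots,W\}^e$. Suppose that some closed walk at $u$ has positive weight in the first coordinate and weight zero in the others. Then there is such a walk of length $2^{\mathrm{poly}(e,\log n,\log W)}$.

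*Proof.* Cut the walk at the first visit of each vertex, and remove simple cycles from each part as long as possible. A closed walk at $u$ of length at most $n^2$ remains, and it visits the same vertices. The removed cycles can therefore be reinserted with arbitrary multiplicities.

These cycles have at most $(2nW+1)^e$ distinct weights. Their multiplicities and one slack variable form a solution in $\mathbb N$ of $e$ linear equations whose entries have absolute value at most $a=n^2W+1$. A system of this kind with $r$ unknowns that is solvable in $\mathbb N$ has a solution with entries at most $r(ea)^{2e+1}$ [15]. Reinsert the cycles according to that solution. ∎

We can now prove Theorem 1.

*Proof.* Hardness holds already for LTL [19]. By Lemmas 1.2, 4 and 6, the answer is negative exactly when a witness exists.

There are $N2^{d+1}$ configurations. Stems and loops of type (a) can be taken of length linear in this number. Lemma 7 gives an exponential bound for the closed walks that justify pumps. It also does so for loops of type (b), using an extra coordinate that counts edge moves.

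Guess a witness move by move, storing its endpoints, the current configuration, a step counter, and the relevant cost sums in binary. Verify each pump by guessing its closed walk recursively. Each call enlarges $J$, so the recursion has depth at most $d+2$, and each call needs polynomial space. Savitch's theorem and closure under complement finish the proof. ∎

## 5 Infinite Games

An arena $\mathcal A$ is a transition system whose vertices are divided between Player 0 and Player 1. The owner of the current vertex picks the next edge. Player 0 wins the game $(\mathcal A,\varphi)$ with respect to $\alpha$ if she has a strategy all of whose plays satisfy $\varphi$ with respect to $\alpha$.

A *one-counter strategy* is a finite-state machine with a counter over $\mathbb N$, initially zero. At each step the cost in coordinate $0$ is added to the counter, negative results are replaced by zero, and the machine is told whether this happened.

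**Theorem 2.** Deciding whether Player 0 wins a given zPLTL game with respect to some valuation is 2EXPTIME-complete. If she does, then a valuation with at most doubly-exponential values, and a one-counter strategy that wins with respect to it, can be computed in doubly-exponential time.

We reduce to *energy parity games*. These are played on a finite graph with priorities on the vertices and weights in $\mathbb Z^e$ on the edges. Player 0 wins if there are a credit vector and a strategy such that, in every play, the largest priority seen infinitely often is even and the credit plus the accumulated weight never has a negative coordinate. We call the accumulated weight the *energy*.

**Proposition 1.** Consider an energy parity game with $n$ vertices, dimension $e$, $p$ priorities, and weights of absolute value at most $W$.

1. If Player 0 wins, she has a finite-state winning strategy. Otherwise Player 1 has a positional strategy under which no play both satisfies the parity condition and has energy bounded below in all coordinates.
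2. In time $(2nW)^{\mathrm{poly}(e+p)}$ one can determine the winner and, if it is Player 0, compute a finite-state winning strategy.

*Proof.* Item 1 is Lemma 1 of Chatterjee et al. [7]. The time bound in item 2 is due to Colcombet et al. [8], building on Jančar [9]. We recall the reduction in order to extract the strategy.

Add a coordinate for every odd priority. A visit to a vertex of priority $q$ subtracts $1$ from coordinate $q$ if $q$ is odd. It then passes through a chain of vertices of Player 0, each with one self-loop. These loops let her decrement any coordinate and increment the coordinates of the odd priorities below $q$. Her new goal is to keep the accumulated weight bounded.

Suppose that she has a finite-state winning strategy in the original game. Every reachable cycle in its product with the graph has nonnegative weight and an even largest priority. So the weights of infixes are bounded below, and each odd priority occurs boundedly often between larger priorities. She achieves the new goal by discarding every surplus and restoring the new coordinates to zero whenever she may.

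Conversely, a play with bounded weight leaves every self-loop, has bounded-below energy in the original game, and satisfies the parity condition.

By Lemma 3.1 of Jurdziński et al. [10], a player who can keep the weight bounded in a game with $n'$ vertices and dimension $e'$ can keep its maximum norm at most $(4n'W)^{2(e'+2)^3}$. Solving the resulting explicit safety game gives the winner and the strategy. ∎

Let $\mathit{pay}$ be a further mark and put

$$\varphi'=\mathrm{rel}(\varphi)\ \vee\ \big(\mathbf{GF}\,\mathit{pay}\wedge\mathbf{FG}(\neg t_0\wedge\neg \mathit{wv})\big).$$

Let $\mathfrak P$ be a deterministic parity automaton for $\varphi'$ with doubly-exponentially many states and exponentially many priorities [16, 20]. We may assume that all its priorities are at least $2$.

The energy parity game $\mathcal E$ has the coordinates $D$ and proceeds in rounds. A round starts at a pair $(v,q)$ of a vertex of $\mathcal A$ and a state of $\mathfrak P$. The first round starts at the initial pair.

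1. The owner of $v$ picks an edge $(v,v')$.
2. Player 0 picks a set $T\subseteq D$ of coordinates to tick and decides whether to mark the step with $\mathit{pay}$. The cost of the edge is subtracted from the energy. If she pays, one more unit is subtracted in coordinate $0$.
3. Player 0 may *refuel* by repeatedly taking a self-loop that adds $1$ to each coordinate in $T$.
4. Player 1 decides whether to mark the step with a waiver. The automaton reads the resulting letter and moves to $q'$. The next round starts at $(v',q')$.

Intermediate vertices record the choices made so far in the round and have priority $1$. The vertex $(v,q)$ has the priority of $q$. So Player 0 loses if she refuels forever.

Refueling simulates the $\omega$-transitions of [6]. Payments serve to force waivers: if Player 0 can drive the level down forever, she can afford to pay forever, and Player 1 must then waive.

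**Lemma 8.** Player 0 wins $(\mathcal A,\varphi)$ with respect to some valuation if and only if she wins $\mathcal E$.

*Proof.* Suppose first that she wins $\mathcal E$, and let $\sigma'$ be a finite-state winning strategy. Consider the graph whose vertices are the reachable pairs of a round start and a memory state, and whose edges are the rounds consistent with $\sigma'$. Let $N'$ be its number of vertices.

A cycle of this graph without $t_i$ has $\mathrm{net}_i\le0$, since otherwise repeating it would exhaust the energy in coordinate $i$. By removing cycles, we see that every $t_i$-free interval of a play consistent with $\sigma'$ has $\mathrm{net}_i\le N'W$.

In $\mathcal A$, Player 0 simulates $\sigma'$ and pretends that Player 1 waives exactly at the record lows. This is a one-counter strategy: the counter holds $h_0(n)-\min_{m\le n}h_0(m)$, and it is truncated exactly at the record lows.

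The simulated play satisfies $\varphi'$. If it has infinitely many payments and finitely many $t_0$, the energy condition forces $h_0\to-\infty$, so there are infinitely many waivers. Hence the second disjunct of $\varphi'$ is false, and $\mathrm{rel}(\varphi)$ holds. By Lemma 3.1, her strategy wins with respect to $\alpha_{(2N'+1)W}$.

Suppose now that she does not win $\mathcal E$. Let $\tau'$ be the positional strategy of Player 1 from Proposition 1.1, and fix $k$. We show that Player 1 can violate $\varphi$ with respect to $\alpha_k$, which suffices by Lemma 1.2. With $|\mathcal E|$ the number of vertices of $\mathcal E$, put

$$M=|\mathcal E|\,(k+W+1)^d+1,\qquad\Gamma=k+MW+1,\qquad\Lambda=\Gamma+M+2W.$$

Player 1 follows $\tau'$ in a simulated play of $\mathcal E$. He copies Player 0's edges from the real play and makes her other choices by the following rules.

- In the coordinates $i\ge1$ she uses $(k+1)$-ticking. The counters $z_i$ stay in $[0,k+W]$.
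- Step $n$ is marked $t_0$ if $h_0(n+1)\ge H+\Gamma$. Here $H$ is the level just after the previous $t_0$, or $0$ if there is none.
- Step $n$ is marked $\mathit{pay}$ if it is not marked $t_0$, there is an earlier step marked $t_0$, and the latest such step $l$ satisfies two conditions: none of the steps $l,\dots,n-1$ has a waiver, and $h_0(n+1)<h_0(m)$ for all $l<m\le n$.
- In every round she takes the refueling loop $\Lambda$ times.

For $i\ge1$, the sum of $z_i$ and the energy in coordinate $i$ never decreases from one round start to the next. Indeed, without a tick, $z_i$ increases by at least the cost of the step. With a tick, the refueling $\Lambda\ge k+2W$ covers both that cost and the reset of $z_i$.

*Claim: each $t_0$ is followed by at most $M$ payments before the next $t_0$.*

Suppose that there are payments at the steps $j_0<\dots<j_M$. None of the steps $j_0,\dots,j_M-1$ has a $t_0$ or a waiver. By the choice of $M$, there are $a<b<M$ such that the rounds $j_a$ and $j_b$ end at the same vertex of $\mathcal E$ with the same counters $z_1,\dots,z_d$.

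The rounds $j_a+1,\dots,j_b$ form a cycle consistent with $\tau'$. It has $b-a$ payments, no $t_0$, and no waiver. Each payment ends at a lower level than the previous one, so the cycle has $\mathrm{net}_0\le-(b-a)$. Its weight is therefore nonnegative in coordinate $0$. By the preceding observation, it is nonnegative in the other coordinates too.

Repeating the cycle forever gives a play that is consistent with $\tau'$, has energy bounded below, and satisfies the second disjunct of $\varphi'$. This contradicts the choice of $\tau'$ and proves the claim.

Consider a round start after exactly $a$ ticks $t_0$. The level $h_0$ is at most $a(\Gamma+W)+\Gamma$. There have been at most $aM$ payments, and $a\Lambda$ units have been refueled in coordinate $0$. So the energy in coordinate $0$ is at least $-\Gamma$. Thus the energy of the simulated play is bounded below in all coordinates. The play must therefore violate $\varphi'$, and hence $\mathrm{rel}(\varphi)$.

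It remains to check the assumption of Lemma 3.2. For $i\ge1$ it follows from $(k+1)$-ticking. Let $[m,n]$ be $0$-expensive, and let $l'<l$ be its last two steps marked $t_0$.

A step marked $t_0$ ends above all earlier levels, so $h_0(m)\le h_0(l'+1)$. Also $h_0(l+1)\ge h_0(l'+1)+\Gamma$. None of the steps $l,\dots,n-1$ has a waiver, so every step of $[l+1,n]$ that reaches a new minimum within this interval is a payment. By the claim, $h_0(n)\ge h_0(l+1)-MW$. Altogether,

$$\mathrm{net}_0[m,n]\ge\Gamma-MW>k.$$

By Lemma 3.2, the real play violates $\varphi$ with respect to $\alpha_k$. ∎

Theorem 2 follows.

*Proof.* Hardness holds already for LTL [17]. The game $\mathcal E$ has doubly-exponentially many vertices, exponentially many priorities, dimension $d+1$, and weights of at most exponential value. By Proposition 1.2 it can be solved, and $\sigma'$ computed, in doubly-exponential time. The first half of the proof of Lemma 8 turns $\sigma'$ into the required strategy and valuation. ∎

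## 6 Two Undecidable Extensions

We show that both restrictions on net costs are needed in Theorem 2. The first item below is cPLTL exactly as defined in [22], but evaluated over integer costs.

**Theorem 3.** It is undecidable whether Player 0 wins a given game with respect to some valuation, in each of the following settings.

1. There is one integer coordinate, measured by net cost. The parameterized operators are $\mathbf F_{\le x}$ and $\mathbf G_{\le y}$, for two distinct variables $x$ and $y$.
2. There are two integer coordinates, both measured by net cost. The parameterized operators are $\mathbf F^1_{\le x}$ and $\mathbf F^2_{\le x}$, for a single variable $x$.

We reduce from the halting problem for deterministic two-counter machines $\mathfrak M$ started with empty counters [14]. An instruction either increments a counter, or tests it for zero and decrements it if it is nonzero. We assume that $\mathfrak M$ empties both counters before halting.

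Arenas are described as programs built from four commands. All edges not mentioned have cost zero.

- *move $u$* takes an edge of cost $u$.
- *slide $u$* lets Player 0 add any integer multiple of $u$, using two successive vertices with self-loops of cost $u$ and $-u$.
- *drop $A$* visits a vertex labeled $A$. The *pebble* $A$ stores the levels at the latest such visit.
- *assert $\gamma$* lets Player 1 either continue or *challenge*. A challenge moves to a sink labeled with a proposition $\gamma$ reserved for this assertion.

An assertion $\gamma$ has the form $h_i\le A_i+x$ or, in the first setting, $h>A+y$. Accordingly, let $\psi_\gamma$ be $\mathbf F^i_{\le x}\gamma$ or $\mathbf G_{\le y}\neg\gamma$. Writing $A_\gamma$ for the pebble in $\gamma$, the winning condition is

$$\mathbf{GF}\,\mathit{ok}\ \vee\ \bigvee\nolimits_\gamma\mathbf F\big(A_\gamma\wedge\mathbf{XG}\neg A_\gamma\wedge\mathbf F\gamma\wedge\psi_\gamma\big).$$

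So Player 0 wins a play exactly when it visits vertices labeled $\mathit{ok}$ infinitely often or ends with a challenge of a true assertion. In particular, she loses if she slides forever. All pebbles are dropped at the start.

*Proof of item 1.* As in proofs about unreliable counter machines [13], we allow errors in one direction and bound their total. Counter $j$ is represented by $(A_j-B_j)/2$. A further pebble $O$ stays at level $0$. For a set $X$ of pebbles, *fetch $X$* abbreviates:

> slide $1$; move $1$; assert $h>A+y$ for each $A\in X$; move $-1$; drop each $A\in X$.

If its assertions are true, a fetch puts the pebbles of $X$ on a common level and lowers none of them. The instructions are simulated as follows. At a test, Player 0 chooses the branch.

- Increment: fetch $\{A_j\}$; move $1$; drop $A_j$; fetch $\{B_j\}$; move $-1$; drop $B_j$.
- Zero branch: fetch $\{A_j,B_j\}$.
- Nonzero branch: fetch $\{A_j\}$; assert $h>B_j+y$; move $-1$; drop $A_j$; fetch $\{B_j\}$; move $1$; drop $B_j$.
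- Halt: fetch $\{A_1,B_1,A_2,B_2\}$; assert $h\le O+x$; visit $\mathit{ok}$; restart $\mathfrak M$.

If $\mathfrak M$ halts, Player 0 wins with $x=y=0$. She simulates it faithfully, keeping $A_j$ at the value of counter $j$ and $B_j$ at its negative.

Suppose that $\mathfrak M$ does not halt, and fix any valuation. Player 1 challenges the first false assertion. Assume that there is none.

Each simulation of $\mathfrak M$ starts with the four pebbles $A_j,B_j$ on a common level. Over a whole instruction, their sum changes only when a fetch raises a pebble. A simulation in which no fetch does so is faithful, and hence never ends. So every completed simulation raises the common level by at least $1$. Since $h\le O+x$ stays true, $\mathit{ok}$ is visited only finitely often, and Player 0 loses. ∎

*Proof of item 2.* In the main program all costs are multiples of $(1,-1)$. The levels therefore have the form $(t,-t)$, and we identify a pebble with its value $t$.

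The command *claim $A'-A\le B'-B$* lets Player 1 either continue or enter the following gadget:

> slide $(1,-1)$; assert $h_2\le-A'+x$; slide $(-1,2)$; assert $h_1\le A+x$; slide $(1,-1)$; assert $h_1\le B'+x$; assert $h_2\le-B+x$; go to a sink labeled $\mathit{ok}$.

Let $t$ be the value of $h_1$ after the first slide, and let $s$ be the multiple chosen in the second. From then on $h_1+h_2=s$. If all four assertions are true, then

$$t\ge A'-x,\qquad t-s\le A+x,\qquad s\le B'-B+2x.$$

Hence $A'-A\le B'-B+4x$. Conversely, if the claim is true, Player 0 wins the gadget with $x=0$. She chooses $t=A'$ and $s=A'-A$, and then slides to $h_1=B'$. An equation is claimed by making two claims.

The program starts with $O=C_1=C_2=0$. Player 1 then takes a self-loop of cost $(1,-1)$ at a vertex labeled $\mathit{ok}$, say $L$ times, after which the pebble $U$ is dropped. Thus $U=L$. Every instruction begins at a vertex labeled $\mathit{ok}$, and Player 0 again chooses the branches.

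- Increment: slide $(1,-1)$; drop $T$; claim $T-C_j=U-O$; drop $C_j$.
- Zero branch: claim $C_j-O\le O-O$.
- Nonzero branch: claim $U-O\le C_j-O$; slide $(1,-1)$; drop $T$; claim $C_j-T=U-O$; drop $C_j$.
- Halt: go to an unlabeled sink.

If $\mathfrak M$ does not halt, Player 0 wins with $x=0$ by keeping $C_j$ at $L$ times the value of counter $j$.

Suppose that $\mathfrak M$ halts after $R$ instructions, and fix $x$. Player 1 chooses $L>4x(R+1)$. He enters the gadget of the first claim that is violated by more than $4x$, and there he challenges the first false assertion.

Suppose that no claim is violated by that much. By induction, after $r\le R$ instructions the play is at the correct instruction, and $C_j$ differs from $L$ times the true counter value by at most $4xr$. Indeed, a wrong branch would violate its first claim by at least $L-4xr>4x$. So Player 0 either slides forever or reaches the unlabeled sink, and she loses. ∎

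## 7 Conclusion

The complexity bounds of [22] for cPLTL survive negative costs, provided that only one cost function is measured by its sum and that it is used only with $\mathbf U_{\le x}$ and $\mathbf R_{>x}$. Any number of peak costs may be added. Finite-state strategies no longer suffice, but one counter does. For games, dropping either proviso leads to undecidability.

Three questions are not settled here. Theorem 3 concerns games only, and we have not determined the status of model checking in its two settings. We have not treated the extension by regular expressions that [22] gives for nonnegative costs. Finally, our algorithms decide whether some valuation exists, and they do not compute optimal ones.

## References

1. R. Alur, K. Etessami, S. La Torre, D. Peled. Parametric temporal logic for "model measuring". *ACM Trans. Comput. Log.* 2(3), 2001.
2. C. Baier, J. Klein, S. Klüppelholz, S. Wunderlich. Weight monitoring with linear temporal logic: complexity and decidability. *CSL-LICS* 2014.
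3. A. Bohy, V. Bruyère, E. Filiot, J.-F. Raskin. Synthesis from LTL specifications with mean-payoff objectives. *TACAS* 2013.
4. M. Bojańczyk, T. Colcombet. Bounds in ω-regularity. *LICS* 2006.
5. U. Boker, K. Chatterjee, T. A. Henzinger, O. Kupferman. Temporal specifications with accumulative values. *LICS* 2011.
6. T. Brázdil, P. Jančar, A. Kučera. Reachability games on extended vector addition systems with states. *ICALP* 2010.
7. K. Chatterjee, M. Randour, J.-F. Raskin. Strategy synthesis for multi-dimensional quantitative objectives. *Acta Informatica* 51, 2014. Numbering as in arXiv:1201.5073.
8. T. Colcombet, M. Jurdziński, R. Lazić, S. Schmitz. Perfect half space games. *LICS* 2017.
9. P. Jančar. On reachability-related games on vector addition systems with states. *RP* 2015.
10. M. Jurdziński, R. Lazić, S. Schmitz. Fixed-dimensional energy games are in pseudo-polynomial time. *ICALP* 2015. Numbering as in arXiv:1502.06875.
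11. D. Kuperberg. Linear temporal logic for regular cost functions. *Log. Methods Comput. Sci.* 10(1), 2014.
12. O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. *Formal Methods Syst. Des.* 34(2), 2009.
13. R. Mayr. Undecidable problems in unreliable computations. *Theor. Comput. Sci.* 297, 2003.
14. M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
15. C. H. Papadimitriou. On the complexity of integer programming. *J. ACM* 28(4), 1981.
16. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3(3), 2007.
17. A. Pnueli, R. Rosner. On the synthesis of an asynchronous reactive module. *ICALP* 1989.
18. S. Schewe, A. Weinert, M. Zimmermann. Parity games with weights. *CSL* 2018.
19. A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. *J. ACM* 32(3), 1985.
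20. M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Inf. Comput.* 115(1), 1994.
21. M. Zimmermann. Optimal bounds in parametric LTL games. *Theor. Comput. Sci.* 493, 2013.
22. M. Zimmermann. Parameterized linear temporal logics meet costs: still not costlier than LTL. *GandALF* 2015. Full version: arXiv:1505.06953.
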